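# Robust Closed-Form Control under Time-Varying Hard Constraints that Change Topology: Exact Conditions for Continuous Enforcement

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines which bounded time-varying hard constrained sets can be kept invariant, over a finite horizon and without input bounds, by control whose trajectories depend continuously on the initial time and state. This is possible exactly when the past of the set's space-time tube always deformation retracts onto its present slice. We compare this limit with the reciprocal barrier law of Mehdifar, Bechlioulis and Dimarogonas for uncertain fully actuated MIMO systems under hard and soft constraints. For generic hard constraints the unmodified law attains the limit: it succeeds if the hard constraint function increases in time at every critical point on the boundary, and otherwise no continuous controller does. For tame constraints (e.g., analytic or piecewise polynomial) in dimension one or two, it attains the limit once the same set is described by a suitable function. This fails in every higher dimension, where a knotted set can be enforced by storing the initial condition but by no velocity field.

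## 1. Introduction

Safety requirements in motion control often take the form of time-varying position constraints. Funnel control [1] and prescribed performance control [2] enforce such constraints in closed form with little knowledge of the plant, and control barrier functions [3] have recently been given a model-free form [4]. Mehdifar et al. [5] went beyond funnels by merging many inequalities into one scalar constraint function. Mehdifar, Bechlioulis and Dimarogonas [6] then treated conflicting hard and soft constraints, using two reciprocal barriers and a dynamic relaxation law.

The guarantee in [6] requires the hard set to stay connected and its constraint function to have a nonzero gradient on the boundary (Assumptions 10 and 11 there). The second requirement forbids every change of topology, although such changes occur when a door opens or two moving obstacles meet. Weakening both assumptions is left open in [6]. We ask a broader question: *which moving sets can any continuous controller keep invariant, and does the barrier law handle all of them?*

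The topological obstructions to safety in [7,8] concern fixed sets and restricted input directions, so they exclude nothing for the plants considered here. The invariance tests for time-varying sets in [9] rely on constraint qualifications. Lamport [10] showed that a continuous mechanism cannot always make a discrete decision by a deadline, which is the simplest case of our obstruction.

The closest work is in topology. Carlsson and Filippenko [11] study evasion paths in smooth space-time domains and divide the boundary critical points into two types. When only one type occurs, they construct an inward vector field and a deformation retraction [11, Proposition 2.5, Lemma 2.6]. Thus the sufficiency of our generic sign test for a known single integrator is essentially theirs. Ferry [12] and Meigniez [13] study when a submersion is a fibration or a bundle, which corresponds to lifting paths in both directions of time. Our continuation arguments and dimension threshold are one-sided relatives of that theory, in which the homotopy type of the slices cannot change.

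**Contributions:** We work on a finite horizon, with a bounded hard set and unconstrained inputs. *(i) Stability analysis:* Theorem 1 replaces both assumptions of [6] by one scalar growth condition. It also allows an unknown first input matrix with positive definite symmetric part. *(ii) Enforceable sets:* Theorem 2 characterizes the sets that can be enforced continuously in the initial time and state, and Corollary 1 enforces each of them by a model-free law with memory. *(iii) Generic constraints:* Theorem 3 reduces the characterization to a sign test at finitely many points, and shows that the law of [6] succeeds whenever any continuous controller does. *(iv) Degenerate constraints:* Theorem 4 shows that barrier laws with redesigned constraint functions enforce exactly the sets that velocity fields enforce. By Theorem 5, these include all enforceable tame sets if and only if the dimension is at most two.

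**Notations:** $\nabla$ is the spatial gradient, $\partial_t$ the partial time derivative, $\|\cdot\|$ the Euclidean norm, and $z_+:=\max\{z,0\}$. The horizon is $J=[0,t_f]$. For $K\subset J\times\mathbb R^n$ and an interval $I$, put $K_I:=K\cap(I\times\mathbb R^n)$, $K_t:=K_{\{t\}}$ and $K(t):=\{y\mid(t,y)\in K\}$. Space-time neighborhoods are relative to $J\times\mathbb R^n$. Deformation retractions fix the retract pointwise.

## 2. Problem Formulation

Consider the system class of [6],

$$\dot x_i=f_i(t,\bar x_i)+G_i(t,\bar x_i)\,x_{i+1},\quad i=1,\dots,r,\qquad x_{r+1}:=u,\tag{1}$$

where $x_i,u\in\mathbb R^n$ and $\bar x_i=(x_1,\dots,x_i)$. The unknown maps $f_i,G_i$ are piecewise continuous in $t$, locally Lipschitz in $\bar x_i$ uniformly in $t$, and bounded on bounded sets.

**Assumption 1.** There are a known $\mathcal C^1$ matrix $\Gamma(t,x_1)$ and an unknown $\lambda>0$ such that the symmetric parts of $G_1\Gamma,G_2,\dots,G_r$ are at least $\lambda I_n$.

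The setting of [6] is $\Gamma=G_1^{-1}$. The choice $\Gamma=I_n$ covers an unknown $G_1$ with uniformly positive definite symmetric part.

As in [6], the hard and soft constraints $\psi_{\star_j}(t,x_1)>0$, $\star\in\{h,s\}$, are consolidated into

$$\alpha_\star:=-\frac1\nu\ln\sum_{j=1}^{m_\star}e^{-\nu\psi_{\star_j}},\qquad \nu>0.\tag{2}$$

We take $\psi_{\star_j}$ and $\nabla\psi_{\star_j}$ to be $\mathcal C^1$ in $(t,x_1)$.

**Assumption 2.** There is a closed ball $X\subset\mathbb R^n$ with $\alpha_h<0$ on $J\times\partial X$.

**Assumption 3.** $\nabla\alpha_s\ne0$ at every point of $J\times X$ where $\alpha_s\le0$.

These two assumptions follow from the coercivity, feasibility and invexity hypotheses of [6]. Assumption 2 is in force throughout. Define the hard set and its *tube* by

$$\Omega_h(t):=\{y\in X\mid\alpha_h(t,y)>0\},\qquad W:=\{(t,y)\mid t\in J,\ y\in\Omega_h(t)\}.\tag{3}$$

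**Definition 1.** A *safe selection* on a compact set $K\subset W$ is a continuous map $\Phi(t,p)$, defined for $p=(t_0,y)\in K$ and $t\in[t_0,t_f]$, with $\Phi(t_0,p)=y$ and $\Phi(t,p)\in\Omega_h(t)$. The hard set is *enforceable* if every compact $K\subset W$ has a safe selection. It is *flow-enforceable* if these selections can be chosen as the solutions of $\dot y=v(t,y)$. The field $v$ on $W$ may depend on $K$, and is piecewise continuous in $t$ and locally Lipschitz in $y$, locally uniformly in $t$.

**Remark 1.** Any safe closed loop whose solutions depend continuously on $(t_0,x_1(t_0))$ yields a safe selection. The controller may be dynamic, know the plant and the future constraints, and be tuned to $K$. As usual for forward invariance, all initial times are admitted. Discontinuous decision logic is not covered. Neither is a controller that starts only at $t=0$, since it could evacuate part of the set in advance.

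**Objective:** Characterize the enforceable hard sets, and determine those on which the closed-form law of [6] succeeds.

## 3. Main Results

We first recall the controller and analyze it without boundary regularity. We then characterize enforceability and compare the two.

### 3.1. Low-Complexity Controller

A *defining function* is a positive function $\alpha$ on $W$ such that $\alpha$ and $\nabla\alpha$ are $\mathcal C^1$ and $\{\alpha\ge c\}$ is compact for every $c>0$. The restriction of $\alpha_h$ to $W$ is one example. The following law, denoted $\mathcal L(\alpha)$, is that of [6] when $\alpha=\alpha_h$ and $\Gamma=G_1^{-1}$. All gains $k_h,k_s,k_\rho,k_i$ and widths $\delta_h,\delta_\gamma$ are arbitrary positive constants.

**Step 1.** Choose a $\mathcal C^1$ function $\rho^{\rm n}\le0$ with $\rho^{\rm n}(t_0)<\alpha_s(t_0,x_1(t_0))$. Put

$$\begin{gathered}e_s:=\alpha_s-\rho^{\rm n}+\rho^{\rm r},\qquad \varepsilon_h:=1/\alpha,\qquad\varepsilon_s:=1/e_s,\qquad\gamma:=\varepsilon_h\nabla\alpha_s^\top\nabla\alpha,\\ a:=\varphi_hk_h\varepsilon_h^2\nabla\alpha,\qquad b:=k_s\varepsilon_s^2\nabla\alpha_s .\end{gathered}\tag{4}$$

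The switches are $\mathcal C^1$ with values in $[0,1]$. The switch $\varphi_h=\varphi_h(\alpha)$ equals $1$ at $\alpha=0$ and vanishes for $\alpha\ge\delta_h$. The switch $\varphi_\gamma=\varphi_\gamma(\gamma)$ equals $1$ for $\gamma\le-\delta_\gamma$ and vanishes for $\gamma\ge0$. The first intermediate control and the relaxation law are

$$s_1:=\Gamma(a+b),\qquad\dot\rho^{\rm r}=-\varphi_\gamma\nabla\alpha_s^\top a-k_\rho\rho^{\rm r},\quad\rho^{\rm r}(t_0)=0.\tag{5}$$

The *virtual soft set* is $\tilde\Omega_s(t):=\{y\mid\alpha_s(t,y)>\rho^{\rm n}(t)-\rho^{\rm r}(t)\}$.

**Step $i$ ($2\le i\le r$).** Let $e_i:=x_i-s_{i-1}$, and choose positive $\mathcal C^1$ functions $\vartheta_{i,j}$ with $\vartheta_{i,j}(t_0)>|e_{i,j}(t_0)|$. With $\hat e_{i,j}:=e_{i,j}/\vartheta_{i,j}$, put

$$\varepsilon_{i,j}:=\ln\frac{1+\hat e_{i,j}}{1-\hat e_{i,j}},\qquad\Xi_i:=\operatorname{diag}\Big(\frac{2}{\vartheta_{i,j}(1-\hat e_{i,j}^2)}\Big),\qquad s_i:=-k_i\Xi_i\varepsilon_i.\tag{6}$$

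**Step $r+1$.** Set $u:=s_r$.

**Definition 2.** The law $\mathcal L(\alpha)$ *succeeds* if the following holds for all plants and soft constraints satisfying Assumptions 1 and 3, all initial data with $(t_0,x_1(t_0))\in W$, and all parameters chosen as above. The solution exists on $[t_0,t_f]$, all closed-loop signals are bounded, and $x_1(t)\in\Omega_h(t)\cap\tilde\Omega_s(t)$.

**Remark 2.** Success implies flow-enforceability. Indeed, for $\dot x_1=u$, $\Gamma=I_n$, $\alpha_s\equiv1$ on $X$ and $\rho^{\rm n}\equiv0$, the closed loop is $\dot x_1=a(t,x_1)$.

### 3.2. Stability Analysis without Boundary Regularity

**Theorem 1.** *If a defining function $\alpha$ satisfies*

$$q_\alpha:=\frac{\partial_t\alpha}{\alpha}+\frac{\|\nabla\alpha\|^2}{\alpha^2}\longrightarrow+\infty\quad\text{as }\alpha\to0,\text{ uniformly on }W,\tag{7}$$

*then $\mathcal L(\alpha)$ succeeds.*

*Proof.* See Appendix A. ∎

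**Remark 3.** Condition (7) holds for $\alpha_h$ if $\nabla\alpha_h\neq0$ wherever $\alpha_h=0$, which recovers [6, Theorem 1] on $J$. It also holds for $\alpha_h=\psi^3$ when $\nabla\psi\neq0$ wherever $\psi=0$, because then $q_{\alpha_h}=3\partial_t\psi/\psi+9\|\nabla\psi\|^2/\psi^2$. This is the degeneracy simulated in [6, Example 4]. Finally, it holds for every time-invariant real-analytic $\alpha_h$, by the Łojasiewicz inequality $\|\nabla\alpha_h\|\ge c|\alpha_h|^\theta$, $\theta<1$, near the zero set [14].

### 3.3. Enforceable Hard Constrained Sets

**Theorem 2.** *The hard set is enforceable if and only if $W_t$ is a deformation retract of $W_{[t',t]}$ for all $0\le t'<t\le t_f$.*

*Proof.* See Appendix B. ∎

In particular, no component of an enforceable set can vanish or split. The next result shows that uncertainty in the plant adds no further obstruction.

**Corollary 1.** *Let the hard set be enforceable and let $K\subset W$ be compact. There are $\varrho>0$ and a polynomial map $\Pi$ with the following property. For each stored initial condition $p=(t_0,x_1(t_0))\in K$, the law (4)–(6) with*

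$$\alpha(t,x_1)=\varrho^2-\|x_1-\Pi(t,p)\|^2\tag{8}$$

*keeps $x_1(t)\in\Omega_h(t)\cap\tilde\Omega_s(t)$ on $[t_0,t_f]$ with bounded signals, whenever Assumptions 1 and 3 hold.*

*Proof.* Let $\Phi$ be a safe selection on $K$. By compactness, there is $\varrho>0$ such that the closed ball of radius $2\varrho$ about $\Phi(t,p)$ always lies in $\Omega_h(t)$. By the Stone–Weierstrass theorem, choose $\Pi$ with $\|\Pi-\Phi\|<\varrho$. Then (8) is positive at $p$, is positive only inside $\Omega_h(t)$, and has a nonzero gradient where it vanishes. Apply Theorem 1 to its tube over $[t_0,t_f]$. ∎

This law is conservative, since it confines the state to a thin tube planned in advance. In contrast, $\mathcal L(\alpha_h)$ uses the whole hard set and only current constraint data. It is therefore useful to know when the latter suffices.

### 3.4. Generic Hard Constraints

An *event* is a point of $J\times X$ where $\alpha_h=0$ and $\nabla\alpha_h=0$. It is *opening* if $\partial_t\alpha_h>0$ and *closing* if $\partial_t\alpha_h<0$. We call $\alpha_h$ *generic* if every event has $t>0$, $\partial_t\alpha_h\ne0$ and $\det\nabla^2\alpha_h\ne0$.

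**Theorem 3.**

*(a) If all events are opening, then $\mathcal L(\alpha_h)$ succeeds.*

*(b) If a closing event with nonsingular Hessian occurs at a positive time, then the hard set is not enforceable.*

*(c) A generic $\alpha_h$ has finitely many events. For any hard constraints and almost every small $(c,\ell)\in\mathbb R\times\mathbb R^n$, the perturbed constraints $\psi_{h_j}+c+\ell^\top x_1$ give a generic $\alpha_h$.*

*Consequently, for generic $\alpha_h$ the following are equivalent: the hard set is enforceable; all events are opening; $\mathcal L(\alpha_h)$ succeeds.*

*Proof.* See Appendix C. ∎

In the plane, the generic closing events are the disappearance of a component, the closure of a passage, and the appearance of a new obstacle. Each defeats every continuous controller in the sense of Remark 1. The unmodified law handles all three time reversals, with any positive gains.

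### 3.5. From Generic to Degenerate Constraints

For degenerate constraints, we allow $\alpha_h$ to be replaced by another defining function of the same set.

**Theorem 4.** *The following are equivalent: (i) the hard set is flow-enforceable; (ii) some $\mathcal C^\infty$ defining function satisfies (7); (iii) $\mathcal L(\alpha)$ succeeds for some defining function $\alpha$.*

*Proof.* See Appendix D. ∎

It remains to compare the two notions in Definition 1. We call $\alpha_h$ *tame* if its restriction to $J\times X$ is definable in an o-minimal structure [15,16]. This holds whenever each $\psi_{h_j}$ is real analytic or semialgebraic.

**Theorem 5.**

*(a) If $n\le2$ and $\alpha_h$ is tame, then the hard set is enforceable if and only if $\mathcal L(\alpha)$ succeeds for some defining function $\alpha$.*

*(b) For every $n\ge3$ there is a tame $\alpha_h$ whose hard set is always connected and is enforceable, but is not flow-enforceable. Corollary 1 applies to this set, while $\mathcal L(\alpha)$ succeeds for none of its defining functions.*

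*Proof.* See Appendix E. ∎

The reason for (b) is that trajectories with different stored initial conditions may cross, whereas those of a velocity field cannot. A flow therefore cannot turn an unknotted loop of initial positions into a knotted one.

## 4. Illustrative Examples

Both examples are analytical, with $J=[0,2]$, $x_1=(y,z)\in\mathbb R^2$ and $X$ a large disk.

**Example 1** (merging and splitting rooms). Let

$$\alpha_h^\pm=1\pm\tfrac12(t-1)-(y^2-1)^2-z^2 .$$

At the critical points $(1,0)$ and $(-1,0)$ the value is at least $1/2$. The only event is at the origin at $t=1$, with Hessian $\operatorname{diag}(4,-2)$.

For $\alpha_h^+$, two disjoint rooms merge and $\mathcal L(\alpha_h^+)$ succeeds. Connectedness is therefore not necessary. For $\alpha_h^-$, one room splits into two that both remain nonempty, as contemplated in [6, Remark 10]. This set is not enforceable.

**Example 2** (a ring corridor that closes). Let

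$$\alpha_h=\tfrac12(1-t)+\tfrac14\big((y-1)^2+z^2\big)-(y^2+z^2-1)^2 .$$

The critical points have $z=0$ and $y\in\{1,\,(-2+\sqrt6)/4,\,(-2-\sqrt6)/4\}$. At $t=1$ their values are $0$, approximately $-0.78$, and approximately $1.06$. The first is a saddle with Hessian $\operatorname{diag}(-15/2,1/2)$ and gives the only event, which is closing.

Every component of $\Omega_h(t)$ contains a positive local maximum, and only the third point qualifies. The set is thus nonempty and connected at all times, yet it is not enforceable.

## 5. Conclusions

We characterized the bounded moving sets that can be enforced on a finite horizon, continuously in the initial time and state. The reciprocal barrier law of [6] handles all generic enforceable sets without modification. With a suitable defining function it handles all tame enforceable sets in dimensions one and two, and knots prevent this in higher dimensions.

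The redesigned function in Theorem 4 and the polynomial in Corollary 1 come from existence arguments that use the hard set over the whole horizon. As in [6], the soft guarantee concerns the virtual soft set, and deadlocks are not excluded. Input bounds, and whether tameness is needed in Theorem 5(a), are left open.

## Appendix A. Proof of Theorem 1

Below, $C$ denotes constants that do not depend on time along the solution.

**Phase I.** The closed loop in $(x,\rho^{\rm r})$ is locally Lipschitz on the relatively open set $\mathcal D$ where $(t,x_1)\in W$, $e_s>0$ and $|\hat e_{i,j}|<1$. It has a unique maximal solution there, along which $x_1\in X$ and all $e_i$ are bounded. With $e_{r+1}:=0$,

$$\dot x_1=G_1\Gamma(a+b)+d,\qquad d:=f_1+G_1e_2,\quad\|d\|\le C .$$

Since $\varphi_\gamma\gamma\le0$, we have $\varphi_\gamma\nabla\alpha_s^\top a\le0$. Hence $\rho^{\rm r}\ge0$ and $\alpha_s\le e_s$.

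By Assumption 3 and compactness, there is $c_s>0$ such that $\|\nabla\alpha_s\|\ge c_s$ whenever $\alpha_s\le c_s$, and in particular whenever $e_s\le c_s$. Also $\rho^{\rm r}=e_s-\alpha_s+\rho^{\rm n}\le e_s+C$. Therefore

$$\varepsilon_s^2(1+\rho^{\rm r})\le C(1+\|b\|).\tag{A.1}$$

**Phase II (Step 1).** We treat both barriers with one function. Define $V$ and $w\ge0$ by

$$V:=k_h\int_\alpha^\infty\frac{\varphi_h(\sigma)}{\sigma^2}\,d\sigma+k_s\varepsilon_s,\qquad w^2:=\|a+b\|^2-\varphi_\gamma a^\top b\ \ge\|a+b\|^2 .$$

Differentiating and using (5) gives

$$\dot V=-(a+b)^\top\dot x_1+\varphi_\gamma a^\top b-k_h\varphi_h\varepsilon_h^2\partial_t\alpha-k_s\varepsilon_s^2\big(\partial_t\alpha_s-\dot\rho^{\rm n}-k_\rho\rho^{\rm r}\big).$$

With $\mu:=\min\{\lambda,1\}$, Assumption 1 and (A.1) yield

$$\dot V\le-\mu w^2+C(1+w+\|b\|)-k_h\varphi_h\varepsilon_h^2\partial_t\alpha .\tag{A.2}$$

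The main difficulty is that $a$ and $b$ may be large and nearly cancel. We claim that nevertheless

$$\|a\|+\|b\|\le C(1+w+\varepsilon_h).\tag{A.3}$$

The two norms differ by at most $w$, so it suffices to bound one of them.

- If $e_s>c_s$, then $\|b\|\le C$.
- If $\varphi_\gamma=1$ or $a^\top b\ge-\frac12\|a\|\|b\|$, then $w^2\ge\|a\|^2+\|b\|^2-\|a\|\|b\|\ge\frac12(\|a\|^2+\|b\|^2)$.
- In the remaining case, $-\delta_\gamma<\gamma<-\frac12c_s\varepsilon_h\|\nabla\alpha\|$, so $\|a\|\le(2k_h\delta_\gamma/c_s)\,\varepsilon_h$.

This proves (A.3).

Take $\delta\in(0,1]$ such that $\varphi_h\ge\frac12$ and $q_\alpha\ge0$ whenever $\alpha\le\delta$. In that region, (A.3) gives

$$-k_h\varphi_h\varepsilon_h^2\partial_t\alpha=-k_h\varphi_h\varepsilon_hq_\alpha+\frac{\alpha\|a\|^2}{k_h\varphi_h}\le-\frac{k_h}2\varepsilon_hq_\alpha+C(\alpha w^2+\varepsilon_h).$$

Since $\varepsilon_h\ge1$ there, (A.2) and (A.3) imply

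$$\dot V\le-(\mu-C\alpha)w^2+Cw+\big(C-\tfrac{k_h}2q_\alpha\big)\varepsilon_h,$$

with $C$ independent of $\delta$. If $C\delta\le\mu/2$, the first two terms sum to at most $C^2/(2\mu)$. By (7), we can therefore fix $\delta$ so small that $\dot V<0$ whenever $\alpha\le\delta$.

On the compact set $\{\alpha\ge\delta\}$, the vector $a$, the product $\varepsilon_h^2\partial_t\alpha$ and the integral in $V$ are bounded, and $\|b\|\le w+C$. There (A.2) and (A.1) give $\dot V\le-\mu w^2+C(1+w)$ and $V\le C(1+w)$.

In both regions, $\dot V<0$ once $V$ exceeds a fixed level, so $V$ is bounded. Since $\varphi_h(0)=1$, both $\alpha$ and $e_s$ stay bounded away from zero. Hence $a$ and $b$ are bounded, and by (5) so are $\rho^{\rm r}$, $\dot\rho^{\rm r}$ and $s_1$. It follows that $x_2$, $\dot x_1$ and $\dot s_1$ are bounded.

**Phase II (Step $2\le i\le r$).** This is the standard recursion of [2,6]. Suppose $\bar x_i$ and $\dot s_{i-1}$ are bounded. Then $\dot\varepsilon_i=\Xi_i(G_is_i+d_i)$, where

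$$d_i:=f_i+G_ie_{i+1}-\dot s_{i-1}-\operatorname{diag}(\dot\vartheta_{i,j})\hat e_i$$

is bounded. Consequently

$$\tfrac{d}{dt}\tfrac12\|\varepsilon_i\|^2\le-k_i\lambda\|\Xi_i\varepsilon_i\|^2+C\|\Xi_i\varepsilon_i\|.$$

The diagonal entries of $\Xi_i$ have a positive lower bound, so $\varepsilon_i$ is bounded. Thus $\hat e_i$ stays in a compact subset of $(-1,1)^n$, and $s_i$, $x_{i+1}$, $\dot e_i$ and $\dot s_i$ are bounded.

**Phase III.** The maximal solution stays in a compact subset of $\mathcal D$, so it exists on $[t_0,t_f]$. Membership in $\mathcal D$ gives $x_1(t)\in\Omega_h(t)\cap\tilde\Omega_s(t)$. ∎

## Appendix B. Proof of Theorem 2

**Necessity.** Let $K\subset W_{[t',t]}$ be compact, with safe selection $\Phi$. For $p=(t_0,y)\in K$ and $\sigma\in[0,1]$, put $t_\sigma:=(1-\sigma)t_0+\sigma t$. The homotopy

$$(\sigma,p)\mapsto\big(t_\sigma,\Phi(t_\sigma,p)\big)\tag{B.1}$$

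moves $K$ into $W_t$ within $W_{[t',t]}$ and fixes $K_t$. Apply this to the image of any map of a disk with boundary in $W_t$. It follows that $W_t\hookrightarrow W_{[t',t]}$ is a weak homotopy equivalence.

The space $W_{[t',t]}$ is a smooth manifold and $W_t$ is a union of its boundary components, so they form a CW pair. Whitehead's theorem [17, Theorem 4.5] gives the deformation retraction.

**Sufficiency.** Enlarge $K$ to a finite union of closed boxes in $W$. Call $\tau$ *reached* if $K_{[0,\tau]}$ has a safe selection defined up to time $\tau$. Time $0$ is reached. If $\tau<t_f$ is reached, so are slightly later times: let all trajectories rest after $\tau$, and use compactness and the openness of $W$. It therefore suffices to show that the supremum $t_*>0$ of the reached times is reached.

Choose $0\le\tau_0<\tau_1<t_*$ such that $K(t)$ equals a fixed compact set $Q$ for $t\in[\tau_0,t_*)$. Put

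$$K':=K_{[0,\tau_0]}\cup([\tau_0,t_*]\times Q)\subset K .$$

Define a homotopy $H_\sigma:K'\to W_{[0,t_*]}$ in two stages. First slide $[\tau_0,t_*]\times Q$ forward in time within itself, fixing $K_{[0,\tau_0]}$, until $[\tau_1,t_*]\times Q$ lies in $W_{t_*}$. Then apply the deformation retraction onto $W_{t_*}$. Write $H_1=(t_*,g)$.

Let $m_\tau(t,y):=(\min\{t,\tau\},y)$. The image of $H$ is compact. For $\tau\in(\tau_1,t_*)$ close to $t_*$, the maps $m_\tau\circ H_\sigma$ therefore take values in $W_{[0,\tau]}$, and $[\tau,t_*]\times g(K')\subset W$. On $K_{[0,\tau]}$ these maps form a homotopy from the inclusion to $(\tau,g)$ that fixes $K_\tau$.

Let $\Phi$ be a selection up to time $\tau$. Then (B.1) is a second homotopy that fixes $K_\tau$, from the inclusion to $(\tau,\Phi(\tau,\cdot))$. Join the two and compose with a retraction $W_{[0,\tau]}\to W_\tau$. This gives a homotopy

$$F_\sigma:K_{[0,\tau]}\to\Omega_h(\tau),\qquad F_0=\Phi(\tau,\cdot),\quad F_1=g,\quad F_\sigma(\tau,y)=y .$$

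Its image is compact, so for some $\eta\in(0,t_*-\tau)$ it lies in $\Omega_h(t)$ for all $t\in[\tau,\tau+\eta]$. For $t\in[\tau,t_*]$ and $p=(t_0,y)\in K_{[0,t]}$, set

$$\Phi(t,p):=\begin{cases}F_{\min\{1,(t-\tau)/\eta\}}(p),&t_0\le\tau,\\ y,&t_0\ge\tau.\end{cases}$$

The formulas agree at $t_0=\tau$ and extend $\Phi$ to a safe selection up to time $t_*$. ∎

## Appendix C. Proof of Theorem 3

**(a)** If (7) failed, there would be a convergent sequence in $W$ along which $\alpha_h\to0$ and $q_{\alpha_h}$ is bounded above. If $\nabla\alpha_h\ne0$ at the limit, then eventually $q_{\alpha_h}\ge c/\alpha_h^2-C/\alpha_h$ with $c>0$. Otherwise the limit is an opening event, and eventually $q_{\alpha_h}\ge c/\alpha_h$. Both bounds tend to $+\infty$, a contradiction. Theorem 1 now applies.

**(b)** Translate the event to $(t_*,0)$. Choose orthogonal coordinates $(y,z)\in\mathbb R^k\times\mathbb R^{n-k}$ in which the Hessian is positive definite in $y$ and negative definite in $z$.

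Choose $\varrho>0$ small, then $\eta\in(0,\varrho]$ small, and then $t'\in(0,t_*)$ close to $t_*$. By Taylor's theorem and continuity, the following hold for $\|y\|\le\eta$, $\|z\|\le\varrho$ and $t\in[t',t_*]$:

1. $\alpha_h(t_*,0,z)\le0$, and $\alpha_h(t_*,y,0)>0$ for $y\ne0$;
2. $\partial_t\alpha_h<0$;
3. $\alpha_h<0$ when $\|z\|=\varrho$.

By 1 and 2, the set

$$E:=\big((\{t'\}\times\{\|y\|\le\eta\})\cup([t',t_*]\times\{\|y\|=\eta\})\big)\times\{z=0\}$$

is a $k$-disk in $W_{[t',t_*]}$ with boundary in $W_{t_*}$.

Let $\Sigma:=\{\|y\|<\eta\}\cup\{\infty\}$ be the one-point compactification, which is a $k$-sphere. Define $F:W_{[t',t_*]}\to\Sigma$ by $F=y$ when $\|y\|<\eta$ and $\|z\|<\varrho$, and $F=\infty$ otherwise. The map $F$ is continuous by 3, and it omits the value $0$ on $W_{t_*}$ by 1. It sends the class of $E$ to a generator of $H_k(\Sigma,\Sigma\setminus\{0\})\cong\mathbb Z$.

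Hence $H_k(W_{[t',t_*]},W_{t_*})\ne0$, and Theorem 2 rules out enforceability. The argument includes $k=0$ and $k=n$.

**(c)** By (2), the perturbation adds $c+\ell^\top y$ to $\alpha_h(t,y)$. It changes neither $\partial_t\alpha_h$ nor the Hessian. The perturbed events are the preimages of $(c,\ell)$ under the $\mathcal C^1$ map

$$\Lambda(t,y):=\big(y^\top\nabla\alpha_h-\alpha_h,\ -\nabla\alpha_h\big)\in\mathbb R^{n+1}.$$

Adding $y^\top$ times the last $n$ rows of its Jacobian to the first row shows that the determinant is $\pm\,\partial_t\alpha_h\det\nabla^2\alpha_h$. The critical values of $\Lambda$ form a null set by Sard's theorem, and $\Lambda(\{0\}\times X)$ is null as well. Every other $(c,\ell)$ gives a generic function, and Assumption 2 persists when $(c,\ell)$ is small. The events of a generic function are regular preimages in a compact set, so they are finite in number.

The final equivalence follows from (a), (b) and Remark 2. ∎

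## Appendix D. Proof of Theorem 4

Theorem 1 gives (ii)⇒(iii), and Remark 2 gives (iii)⇒(i). We prove (i)⇒(ii). The construction is related to converse Lyapunov theorems for forward completeness [18] and to the patching of complete connections in [19].

**Phase I (one compact set).** Let $v$ give a safe selection on $K$. Its trajectories fill a compact subset of $W$. Cut $v$ off outside a neighborhood of this subset and mollify. By Grönwall's inequality, the trajectories change arbitrarily little. We may thus take $v$ smooth and compactly supported on $\mathbb R\times\mathbb R^n$.

Let $h_t$ be its flow from time $0$, and use the coordinates $(t,z)$ with $y=h_t(z)$. For each $(t_0,z_0)\in K$, the segment $[t_0,t_f]\times\{z_0\}$ lies in $W$. Hence there is a product $\theta(t)\beta(z)$ of smooth nonnegative functions, with $\theta$ nondecreasing, that has compact support in $W$ and exceeds $1$ at $(t_0,z_0)$.

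A finite sum of such products exceeds $1$ on $K$. Compose it with a smooth nondecreasing function that equals $0$ at $0$ and $1$ on $[1,\infty)$. In the original coordinates, this gives a smooth compactly supported $\chi:W\to[0,1]$ with $\chi=1$ on $K$ and $\partial_t\chi+v^\top\nabla\chi\ge0$. Thus

$$\partial_t\chi\ge-L_K\|\nabla\chi\|,\qquad L_K:=\sup\|v\|.\tag{D.1}$$

**Phase II (the defining function).** Inductively choose compact sets $K^j$ exhausting $W$, with functions $\chi_j$ as above, such that $K^{j+1}$ is a neighborhood of $\operatorname{supp}\chi_j$. Put

$$B:=t_f-t+\sum_{j\ge1}(1-\chi_j).$$

The sum is locally finite and $B\ge j$ outside $K^{j+1}$. So $B$ is smooth and nonnegative, with compact sublevel sets. At each point at most one $\chi_j$ has a nonzero differential. By (D.1),

$$-\partial_tB\ge1-L\|\nabla B\|$$

for a function $L\ge0$ that is bounded on compact subsets of $W$.

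Choose a smooth $\Psi$ with $\Psi'(\sigma)\ge1+\sigma+\frac14\sup_{\{B\le\sigma\}}L^2$ for $\sigma\geq0$, where an empty supremum is $0$. Then $\alpha:=e^{-\Psi(B)}$ is a defining function, and

$$q_\alpha=-\Psi'\partial_tB+\Psi'^2\|\nabla B\|^2\ge\Psi'(B)-L^2/4\ge B .$$

Since $B\to\infty$ as $\alpha\to0$, condition (7) holds. ∎

## Appendix E. Proof of Theorem 5

**Part (a).** By Theorem 4, it suffices to show that an enforceable set is flow-enforceable. We use two facts about tame functions [15,16]. Each $\alpha_h(t,\cdot)$ has finitely many critical values on $X$. Moreover, after finitely many times are removed from $J$, the projection $W\to J$ is a topological product over each remaining interval [16, Chapter 9].

Call $\{y\in X\mid\alpha_h(t,y)\ge c\}$, $c>0$, a *core* of $\Omega_h(t)$ if $(0,c]$ contains no critical value. Cores are compact $\mathcal C^2$ manifolds with boundary, and their interiors exhaust $\Omega_h(t)$. Each is a deformation retract of $\Omega_h(t)$ along the gradient flow.

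Fix a compact $K\subset W$. Now call $\tau$ *reached* if some field, piecewise constant in $t$ and Lipschitz in $y$, keeps the solutions from $K_{[0,\tau]}$ in $W$ up to time $\tau$. Extending a field by zero shows, as in Appendix B, that it suffices to reach the supremum $t_*>0$ of these times.

Choose a core $D$ of $\Omega_h(t_*)$ whose interior contains $K(t_*)$, and a compact neighborhood $N\subset\Omega_h(t_*)$ of $D$. Take $\tau<t_*$ so close to $t_*$ that $W$ is a product over $[\tau,t_*)$ and

$$K(t)\subset D\subset N\subset\Omega_h(t),\qquad t\in[\tau,t_*].$$

The inclusions

$$W_\tau\hookrightarrow W_{[\tau,t_*)}\hookrightarrow W_{[\tau,t_*]}\hookleftarrow W_{t_*}\hookleftarrow\{t_*\}\times D$$

are homotopy equivalences. This follows, in order, from the product structure, a boundary collar, Theorem 2 and the choice of $D$. Sliding along $[\tau,t_*]\times D$ then shows that $D\hookrightarrow\Omega_h(\tau)$ is a homotopy equivalence.

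Take a field that reaches $\tau$, and let $R$ be the compact set of positions at time $\tau$ of its solutions from $K_{[0,\tau]}$. Choose a core $D'$ of $\Omega_h(\tau)$ whose interior contains $D\cup R$. Then $D\hookrightarrow D'$ is a homotopy equivalence.

We claim that $D'\setminus\operatorname{int}D\cong\partial D\times[0,1]$. Each component of $D'$ contains exactly one component of $D$, which proves the claim for $n=1$. For $n=2$, both components are obtained from the sphere $\mathbb R^2\cup\{\infty\}$ by removing finitely many disks. By Alexander duality, each disk removed for the smaller component contains exactly one disk removed for the larger. Their differences are annuli, which proves the claim.

Let $\sigma$ be a $\mathcal C^2$ collar coordinate, with $\sigma=0$ on $\partial D$ and $\sigma=1$ on $\partial D'$. Choose $\eta\in(0,t_*-\tau)$ with $[\tau,\tau+\eta]\times D'\subset W$. The field $-M\sigma(1-\sigma)\partial_\sigma$, extended by zero, is Lipschitz. Its flow fixes $D$ and preserves $D'$, and for large $M$ it carries $R$ into $N$ in time $\eta$. Use this field on $[\tau,\tau+\eta]$ and the zero field afterwards. Solutions starting in $K_{[\tau,t_*]}$ rest in $D$, so $t_*$ is reached.

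**Part (b), construction.** Let $J=[0,2]$, let $X$ be the ball of radius $4$ about the origin, and put

$$S_0:=\{y\mid\|y\|=2,\ y_n=0\},\qquad g_0(y):=16(\|y\|^2-y_n^2)-(\|y\|^2+3)^2 .$$

Then $U_0:=\{g_0>0\}$ is the open tube of radius $1$ about the unknotted $(n-2)$-sphere $S_0$, and $\pi_1(\mathbb R^n\setminus S_0)\cong\mathbb Z$.

Inside a small ball in $U_0$, tie a smooth knot with nonabelian group into $S_0$. Use a trefoil for $n=3$, and its iterated spin for $n>3$; spinning preserves the knot group [20, Chapter 3]. The resulting sphere $S$ is homotopic to $S_0$ in $U_0$, because the two agree outside that ball.

Let $U$ be an open tubular neighborhood of $S$ with closure in $U_0$. By $\mathcal C^1$ approximation of a regular equation for $\partial U$, we may take $U=U_0\cap\{g>0\}$ for a polynomial $g$. Define

$$\alpha_h:=g_0\big(g_+^3+(1-t)_+^3\big)-(-g_0)_+^3 .$$

This function is $\mathcal C^2$ and semialgebraic, and it satisfies Assumption 2. Its hard set is $U_0$ for $t<1$ and $U$ for $t\ge1$.

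**The set is enforceable.** Let $K\subset W$ be compact. There are $\tau\in(0,1)$ and a closed tubular neighborhood $D\subset U$ of $S$ that contains $K(t)$ for all $t\ge\tau$. The inclusion $D\hookrightarrow U_0$ is a homotopy equivalence, so $U_0$ deformation retracts onto $D$.

Let the trajectories with $t_0\le\tau$ rest until $\tau$, follow this deformation during $[\tau,1]$, and then rest again. Let those with $t_0\ge\tau$ rest throughout. The deformation fixes $D$, so this is a safe selection.

**The set is not flow-enforceable.** Let $Y\subset U_0$ be the compact image of a homotopy from $S_0$ to $S$. Suppose that a field gives a safe selection on

$$K:=(\{0\}\times Y)\cup([0,1]\times S).$$

As in Appendix D, take the field smooth and compactly supported. Its flow $h$ from time $0$ to time $1$ is then a diffeomorphism of $\mathbb R^n$. Put $S_1:=h(S_0)$, so that $\pi_1(\mathbb R^n\setminus S_1)\cong\mathbb Z$.

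Since $h(Y)\subset U$, the sphere $S_1$ is homotopic in $U$ to $h(S)$. Flowing $S$ from time $t_0$ to time $1$, for $t_0\in[0,1]$, gives a homotopy in $U$ from $h(S)$ to $S$. With the induced orientations, every loop outside $U$ therefore has the same linking number with $S_1$ as with $S$.

Identify $\operatorname{cl}(U)$ with the product of $S$ and a closed disk, so that the angular coordinate on $\partial U=S\times\mathbb S^1$ measures linking with $S$. For $n=3$ this is the zero framing, and for $n>3$ any correctly oriented framing works.

Choose a map $\theta:\mathbb R^n\setminus S_1\to\mathbb S^1$ that induces the linking number with $S_1$. On $\partial U$ it is homotopic to the angular coordinate, and by homotopy extension we may assume that the two are equal there. Define a map to be $(\text{projection to }S,\ \theta)$ on $\operatorname{cl}(U)\setminus S_1$ and the identity outside $U$. It retracts $\mathbb R^n\setminus S_1$ onto $\mathbb R^n\setminus U$.

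The nonabelian group $\pi_1(\mathbb R^n\setminus U)$ is thus a quotient of $\mathbb Z$, a contradiction. The last assertion of (b) follows from Theorem 4. ∎
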